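# The exact minimax risk of blind kriging on transitive graphs of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kriging of finitely many missing values of a Gaussian process on an infinite vertex-transitive graph of polynomial growth of degree $d$. The covariance is an unknown function $f=\sum f_kx^k$ of the adjacency operator and is learnt from the realization to be predicted. We assume that $m\le f\le M$ with $m>0$, that $\sum k^s|f_k|\le L$, and that the process is observed on regular windows, such as balls, with $n$ vertices. The minimax excess mean squared error is then equivalent to $\frac{2\Psi^*}{\pi^2(4s+d)}\frac{\log^2n}{n}$, where $\Psi^*$ is the supremum of an explicit functional. On the box $[-N,N]^2$ of $\mathbb Z^2$, the optimal root risk has exact order $\log N/N$. This improves the rate $N^{-1/2}$ of Espinasse and Loubes and supplies the lower bound they asked for.

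## Introduction

Measurements attached to the vertices of a network are often available only once, and some of them may be missing. A natural Gaussian model for such data takes the covariance to be a function of the adjacency operator, called the spectral density [5]. The missing values are then best recovered by kriging [13], which requires this function. When it has to be estimated from the very realization to which the predictor is applied, the problem is called *blind*.

Espinasse and Loubes [6] studied blind kriging on graphs, following work on time series [4]. They bound the risk in terms of the uniform error $r_N$ of a preliminary estimator of the spectral density. On the box $[-N,N]^2$ of $\mathbb Z^2$, taking $r_N$ of order $1/N$, they obtain $N^{-1/2}$ in the blind case and $1/N$ with an independent training sample. They leave open the lower bound that would explain this gap. Among related results, Ing and Wei [10] compare same-realization and independent-realization prediction for autoregressions. Verzelen [18] gives minimax rates for a kriging loss on a torus, with the predictor evaluated on a fresh field, and Siviero, Chautru and Clémençon [12] bound the excess risk of kriging trained on an independent realization. We know of no earlier lower bound for the problem of [6].

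We determine the minimax risk, including its constant, for the smoothness class of [6] on every infinite connected vertex-transitive graph of polynomial growth observed on regular windows. On $\mathbb Z^2$, neither of the two rates above is the minimax one. The answer is $\log N/N$, with or without an independent sample. The reason is that the class has of order $\log^2n$ parameters visible from $n$ observations, almost all located at the spectral edges $\pm1$.

Several of our tools are classical. Root-exponential decay for analytic classes with endpoint singularities appears in the work of Widom [19] and of Burchard and Höllig [1]. We approximate with Blaschke products, as in [1, 7], and build perturbations from sinc functions, as in [14]. The lower bound adapts the van Trees inequality [8]; for exact constants in analytic classes in white noise, see [9]. What has to be added is a sharp count of parameters for the spectral measure of a graph, which is in general not explicit, and the treatment of a target that depends on the data.

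Section 1 sets out the model. Section 2 gives the lower bound, allowing independent samples, and Section 3 constructs a blind predictor that attains it. The lemmas are proved in the Appendix.

## 1. Preliminary notations and definitions

### 1.1. Processes indexed by a transitive graph

Let $\mathbf G$ be a graph with vertex set $G$, distance $d_G$ and a fixed vertex $o$.

**Assumption (A1).** The graph is infinite, connected, locally finite and vertex-transitive, and it has polynomial growth.

Let $A$ be the adjacency operator divided by the degree $d_{\max}$, and let $V(r)$ be the number of vertices in a ball of radius $r$. Let $\mu$ be the spectral measure of $A$ at a vertex, so that $h(A)_{ii}=\int h\,d\mu$ for all $i$. It is known [17; 20, Sections 5 and 14] that, for some integer $d\ge1$ and all $r,k\geq1$,
$$cr^d\le V(r)\le Cr^d,\qquad \int x^{2k}d\mu(x)\le Ck^{-d/2}.\tag{1}$$
The set of *spectral edges* $\mathcal S=\operatorname{Sp}(A)\cap\{-1,1\}$ is $\{-1,1\}$ if $\mathbf G$ is bipartite and $\{1\}$ otherwise (see 4.1). For $\sigma\in\mathcal S$, put $\chi_\sigma(i)=\sigma^{d_G(o,i)}$.

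Fix $s>0$. We write $\|h\|_\mu$ for the norm of $L^2(\mu)$ and $\|h\|_\infty$ for the supremum over $\operatorname{Sp}(A)$. For $h=\sum h_kx^k$, we set $\|h\|_{(s)}=\sum(1+k)^s|h_k|$.

**Assumption (A2).** The process $(X_i)_{i\in G}$ is centered Gaussian with covariance $\mathcal K(f)=f(A)$. For fixed $0<m<M$ and $L>0$, the function $f$ belongs to
$$\mathcal F=\Big\{f=\sum_{k\ge0}f_kx^k:\ \sum_{k\ge1}k^s|f_k|\le L,\quad m\le f\le M\text{ on }\operatorname{Sp}(A)\Big\}.$$

The class of [6] has $s=1$ and $L=M$, and also requires analyticity on the closed disc. Our lower bound uses only polynomials, so this last requirement changes nothing.

### 1.2. The blind prediction problem

Let $B\subset G$ be a finite nonempty set of missing vertices and let $O=G\setminus B$. We observe $X$ on $O_N=G_N\setminus B$, where $G_N$ is finite and $n=\sharp G_N\to\infty$.

**Assumption (A3).** For every $0<\alpha<1/d$, we have $d_G(B,G\setminus G_N)\ge n^\alpha$ for large $N$, and only $o(n)$ vertices of $G_N$ lie within distance $n^\alpha$ of $G\setminus G_N$.

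Boxes of $\mathbb Z^d$ centered at $0$ satisfy (A3). So do the balls centered at $o$ in any graph satisfying (A1) (see 4.1).

We want to predict $Z_B=a^TX_B$, where $\|a\|_2=1$. With the notation of [6] for blocks of $\mathcal K(f)$, the two oracle predictors are
$$\bar Z_B=a^T\mathcal K_{BO_N}(f)\mathcal K_{O_N}(f)^{-1}X_{O_N},\qquad \tilde Z_B=\mathbb E_f[Z_B\mid X_O].$$
The risk of a predictor $\hat Z_B$ is
$$\mathcal R_N(\hat Z_B,f)=\mathbb E_f\big[(\hat Z_B-\tilde Z_B)^2\big]^{1/2}.$$
Its square is the excess of mean squared error over $\tilde Z_B$. The risk of [6] adds the two errors on either side of $\bar Z_B$, so it is at least as large. By Lemma 4, the difference is negligible for our predictor.

The results involve the quantities
$$D=\frac{\log^2n}{\pi^2(4s+d)},\qquad u_f=\mathcal K_B(1/f)^{-1}a,\qquad \Psi_a(f)=\sum_{\sigma\in\mathcal S}\frac{\langle\chi_\sigma,u_f\rangle^2}{f(\sigma)},$$
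where vectors indexed by $B$ are extended by zero. For a single missing vertex,
$$\Psi_a(f)=\Big(\int\frac{d\mu}f\Big)^{-2}\sum_{\sigma\in\mathcal S}\frac1{f(\sigma)}.$$

Throughout, $\ell=\log n$ and $N$ is large. The letter $\eta$ denotes a nonnegative quantity bounded by $Ce^{-c\sqrt\ell}$, which may change at each occurrence. In particular, $\eta$ absorbs any fixed power of $\ell$. The constants $c,C>0$ and the terms $o(1)$ are uniform in $f\in\mathcal F$ and in $a$.

## 2. A lower bound allowing independent observations

In this section a predictor is any measurable function of $X_{O_N}$ and of $\nu-1$ independent copies of it, where $\nu\ge1$ is fixed. The blind case is $\nu=1$.

**Theorem 1.** *Assume (A1)–(A3). Let $\mathcal U$ be a nonempty subset of $\mathcal F$ that is relatively open for $\|\cdot\|_{(s)}$. Then, for every $a$,*
$$\liminf_{N\to\infty}\ \frac{\nu n}{2D}\ \inf_{\hat Z_B}\ \sup_{f\in\mathcal U}\mathcal R_N(\hat Z_B,f)^2\ \ge\ \sup_{f\in\mathcal U}\Psi_a(f).$$
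*This remains true if the supremum on the left is restricted to polynomials.*

The bound is local: it applies in every neighborhood of every spectral density in the class.

*Proof.* We first exhibit about $D$ admissible directions at each spectral edge.

**Lemma 1.** *There are real polynomials $\psi_j$, $j\in J=\bigsqcup_{\sigma\in\mathcal S}J_\sigma$, orthonormal in $L^2(\mu)$, such that $\sharp J_\sigma\sim D$ and*
$$\|\psi_j\|_{(s)}\le\eta\sqrt n,\qquad \|(x-\sigma)\psi_j\|_\mu\le\eta\qquad(j\in J_\sigma).$$

Let $f_*\in\mathcal U$ be a polynomial that satisfies the constraints of $\mathcal F$ strictly. Put $f_\theta=f_*+\sum_j\theta_j\psi_j$. The $\theta_j$ are independent with density $\tau^{-1}\cos^2(\pi\theta_j/2\tau)$ on $[-\tau,\tau]$, where $\tau=\ell/\sqrt n$. Then $\|f_\theta-f_*\|_{(s)}\le\eta$, so $f_\theta\in\mathcal U$ for large $N$.

**Lemma 2.** *Under this prior, uniformly over all predictors,*
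$$\mathbb E\big[(\hat Z_B-\bar Z_B)^2\big]\ge\frac{2D}{\nu n}\big(\Psi_a(f_*)-o(1)\big).$$

For each $f$, the variable $\bar Z_B$ is the conditional expectation of $\tilde Z_B$ given the data. Hence
$$\mathcal R_N(\hat Z_B,f)^2=\mathbb E_f(\hat Z_B-\bar Z_B)^2+\mathbb E_f(\bar Z_B-\tilde Z_B)^2,\tag{2}$$
and Lemma 2 gives the lower bound $\Psi_a(f_*)$. The admissible $f_*$ are dense in $\mathcal U$: shrink $f$ slightly towards the constant $(m+M)/2$, then truncate its series. Since $\Psi_a$ is continuous, the theorem follows. ∎

The uniform error of the spectral density obeys a different and slower law.

**Proposition 1.** *Under (A1)–(A3), every estimator $\hat f$ based on $\nu$ samples satisfies, for large $N$,*
$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_\infty\ge cn^{-2s/(4s+d)}.$$

On $\mathbb Z^2$ with $s=1$, this gives $r_N\ge cN^{-2/3}$. The value $r_N\asymp1/N$, which [6] takes from the parametric theory [3], is therefore not available uniformly over the class. A bound that goes through $r_N$ cannot match Theorem 1.

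## 3. The blind case

Put $p=\lceil n^{1/(2s+d)}\rceil$. Lemma 3 below provides a space $E$ of polynomials of degree at most $p$, which depends only on $\mathbf G$, $s$ and $n$. Let $(e_j)_{j\geq1}$ be an orthonormal basis of $E$ in $L^2(\mu)$, and define
$$W=\{i:\ d_G(i,G\setminus O_N)>p\},\qquad \hat\theta_j=\frac1{\sharp W}\sum_{i\in W}X_i\,(e_j(A)X)_i,\qquad \hat f_N=\sum_j\hat\theta_je_j.$$
Only observed values enter these sums, and $\hat f_N$ does not depend on the basis. With $\nu$ samples, we average the $\nu$ values of $\hat\theta_j$. If $\hat f_N$ leaves $[m/2,2M]$ on $\operatorname{Sp}(A)$, we replace it by the constant $m$. The predictor uses the whole window:
$$\hat Z_B=a^T\mathcal K_{BO_N}(\hat f_N)\,\mathcal K_{O_N}(\hat f_N)^{-1}X_{O_N}.$$

**Theorem 2.** *Under (A1)–(A3), uniformly in $f\in\mathcal F$ and $\|a\|_2=1$,*
$$\mathcal R_N(\hat Z_B,f)^2\le\frac{2D}{\nu n}\big(\Psi_a(f)+o(1)\big).$$

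Let $\Psi^*=\sup_{f\in\mathcal F}\sup_{\|a\|_2=1}\Psi_a(f)$. This number is finite, and constant functions show that it is at least $M\,\sharp\mathcal S$. The two theorems give the exact risk.

**Corollary.** *Under (A1)–(A3), with $\nu$ samples,*
$$\sup_{\|a\|_2=1}\ \inf_{\hat Z_B}\ \sup_{f\in\mathcal F}\ \mathcal R_N(\hat Z_B,f)^2\ \sim\ \frac{2\Psi^*}{\pi^2(4s+d)}\cdot\frac{\log^2n}{\nu n}.$$

For example, take $G_N=[-N,N]^2$ in $\mathbb Z^2$ and $s=\nu=1$, as in [6]. Then $n\sim4N^2$, and the minimax blind risk is equivalent to
$$\frac{\sqrt{\Psi^*}}{\pi\sqrt3}\cdot\frac{\log N}N.$$
An additional independent sample divides it by $\sqrt2$, which is just the effect of doubling the data.

The procedure requires $s$, $m$ and $M$. For a particular contrast $a$, the functional $\Psi_a$ may vanish identically. We then obtain only $\mathcal R_N^2=o(\log^2n/n)$.

*Proof of Theorem 2.* The first lemma shows that the count in Lemma 1 is sharp.

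**Lemma 3.** *There is a space $E$ of polynomials of degree at most $p$, with $\dim E\le(\sharp\mathcal S+o(1))D$, whose orthogonal projection $\Pi$ in $L^2(\mu)$ satisfies*
$$\|h-\Pi h\|_\mu\le\eta n^{-1/2}\|h\|_{(s)},\qquad \|h-\Pi h\|_\infty\le\eta\|h\|_{(s)}.$$
*Moreover, $\|e\|_\infty\le\eta\sqrt n\,\|e\|_\mu$ for all $e\in E$.*

The next two lemmas bound the two terms of (2), which proves the theorem.

**Lemma 4.** $\ \mathbb E_f(\bar Z_B-\tilde Z_B)^2\le\eta/n$.

**Lemma 5.** $\ \mathbb E_f(\hat Z_B-\bar Z_B)^2\le\frac{2D}{\nu n}(\Psi_a(f)+o(1))$. ∎

## 4. Appendix

We write $P_U$ for the coordinate projection onto $U\subset G$. The symbol $\|\cdot\|$ denotes the norm of $l^2(G)$ or the operator norm, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. We set $\beta=s+d/4$, so that $D=\ell^2/(4\pi^2\beta)$.

### 4.1. The graph and its spectral measure

By transitivity, $\|h(A)\delta_i\|=\|h\|_\mu$ for every vertex $i$. Hence
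$$\|h(A)u\|\le\|u\|_1\|h\|_\mu,\qquad \|P_Uh(A)\|_{HS}^2=\sharp U\,\|h\|_\mu^2.\tag{3}$$
If $q$ is a polynomial, each row of $q(A)$ has at most $V(\deg q)$ nonzero entries. The Schur test and the Cauchy–Schwarz inequality give
$$\|q\|_\infty\le V(\deg q)^{1/2}\|q\|_\mu.\tag{4}$$
We often use the variable
$$t=\log\frac{1+x}{1-x},\qquad x=\tanh(t/2),\qquad 1-x^2\asymp e^{-|t|}.$$
Taking $k=\lceil e^y\rceil$ in (1) gives
$$\mu(|t|\ge y)\le Ce^{-dy/2}\qquad(y\ge0).\tag{5}$$
In particular, $\mu$ has no atom at $\pm1$.

Lemma 6 shows that $1\in\operatorname{Sp}(A)$. If $\mathbf G$ is bipartite, then $\mu$ is symmetric, so $-1\in\operatorname{Sp}(A)$. Otherwise, some odd power of $A$ is a symmetric stochastic operator with constant diagonal $c>0$. That power is at least $(2c-1)I$, so $-1\notin\operatorname{Sp}(A)$.

To check (A3) for balls, we recall the standard annulus argument (see [15]). For $1\le r\le N/3$, let $b(r)=V(N)-V(N-r)$. Choose a maximal $2r$-separated subset of the sphere of radius $N-2r$. The balls of radius $r-1$ around its points are disjoint and lie in the shell counted by $b(3r)-b(r)$. The balls of radius $4r$ cover the shell counted by $b(r)$. By (1), $b(r)\le C(b(3r)-b(r))$. Iterating gives $b(r)\le C(r/N)^cV(N)$, and (A3) follows.

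**Lemma 6.** *There is $\omega_0>0$ such that $[\cos\omega_0,1]\subset\operatorname{Sp}(A)$. For $0\le\omega_*\le\omega_0$ and $0<\Delta<1/2$,*
$$\mu\{\cos\omega:\ \omega\in[0,\pi],\ |\omega-\omega_*|\le\Delta\}\ge c\Big(\frac{\Delta}{\log(1/\Delta)}\Big)^d.$$

*Proof.* We use Trofimov's theorem [17], in the form stated in [16, Theorem 2.1]. The group $\operatorname{Aut}(\mathbf G)$ has a normal subgroup with finite orbits such that the quotient is finitely generated, is virtually nilpotent, and acts on these orbits with finite stabilizers.

The quotient is infinite, so one of its finite-index subgroups maps onto $\mathbb Z$. Pulling back, we get a finite-index subgroup $H$ of $\operatorname{Aut}(\mathbf G)$ and a surjective homomorphism $\lambda:H\to\mathbb Z$ that vanishes on vertex stabilizers. The group $H$ has finitely many orbits on $G$.

For $\vartheta\in[0,\pi]$, consider the functions $F$ on $G$ such that $F(\gamma i)=e^{\mathrm i\vartheta\lambda(\gamma)}F(i)$ for all $\gamma\in H$. They are determined by arbitrary values at orbit representatives. In these coordinates, $A$ acts by a finite matrix $A_\vartheta$ that is continuous in $\vartheta$.

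An eigenvector of $A_\vartheta$ is a bounded eigenfunction of $A$ whose modulus is constant on orbits. By (A3), its restriction to $G_N$ has squared norm at least $cn$ and satisfies the eigenvalue equation up to a squared error $o(n)$. So all eigenvalues of $A_\vartheta$ lie in $\operatorname{Sp}(A)$, and they are real.

The largest eigenvalue is continuous in $\vartheta$ and equals $1$ at $\vartheta=0$. It is smaller than $1$ at $\vartheta=\pi$, because a harmonic function whose modulus attains its maximum is constant. This proves the first claim.

For the second, let $k=\lceil2\pi/\Delta\rceil$ and
$$F(\omega)=\Big(\frac{\sin(k\omega/2)}{k\sin(\omega/2)}\Big)^{2r},\qquad q(\cos\omega)=F(\omega-\omega_*)+F(\omega+\omega_*).$$
Then $q$ is a polynomial of degree at most $rk$, with $0\le q\le2$ on $[-1,1]$ and $q(\cos\omega_*)\ge1$. Outside the set $I$ in the statement, $q\le2\cdot4^{-r}$. By (4),
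$$1\le4V(rk)\big(\mu(I)+16^{-r}\big).$$
Take $r=\lceil C\log(1/\Delta)\rceil$ with $C$ large, and use (1). ∎

### 4.2. Proof of Lemma 1

Let $\Lambda=\ell/2-\sqrt\ell$ and
$$\varphi(w)=\tfrac2\pi\big(\Lambda w-\beta w^2/2\big).$$
Let $(t_j)$ be the zeros of $\sin\varphi$ in $[\sqrt\ell,(\Lambda-\sqrt\ell)/\beta]$. On this interval $1\le\varphi'\le\ell$, and the number of zeros is $\Lambda^2/(\pi^2\beta)+O(\ell^{3/2})\sim D$. Define
$$\kappa_j(w)=\frac{\sin\varphi(w)}{\varphi'(t_j)(w-t_j)}\,e^{-(w-t_j)^2},\qquad g_j(z)=e^{dt_j/4}\,\kappa_j\Big(\log\frac{1+z}{1-z}\Big).$$
The $\kappa_j$ are entire and real on $\mathbb R$, with $\kappa_j(t_k)=\pm\delta_{jk}$.

Since $\operatorname{Im}\varphi(t+\mathrm iy)=y\varphi'(t)$, we have for $|y|\le2$
$$|\kappa_j(t+\mathrm iy)|\le C\ell\,e^{|y|\varphi'(t_j)}e^{-(t-t_j)^2/2}.$$
Inside the disc $|w-t_j|\le1/\ell$, this follows from the maximum principle. Cauchy's estimates on discs of radius $1/\ell$ then give, for each fixed $r\geq0$ and $|y|\le\pi/2$,
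$$|\kappa_j^{(r)}(t+\mathrm iy)|\le C_r\,\ell^{r+1}e^{|y|\varphi'(t_j)}e^{-(t-t_j)^2/3}.\tag{6}$$

*Taylor coefficients.* The point $z=e^{\mathrm i\omega}$ corresponds to $w=t\pm\mathrm i\pi/2$, where $t=\log|\cot(\omega/2)|$ and $|dt/d\omega|=\cosh t$. By (6), $g_j$ is analytic in the disc and smooth up to the boundary. Since $\frac\pi2\varphi'(t_j)+\frac d4t_j=\Lambda-st_j$, we obtain
$$\int_{-\pi}^\pi\big|\partial_\omega^rg_j(e^{\mathrm i\omega})\big|\,d\omega\le C_r\,\ell^{r+1}e^{\Lambda-st_j}e^{(r-1)t_j}.$$
Use this with $r=0$ and with a fixed $r>s+1$. The $k$-th Taylor coefficient of $g_j$ is at most
$$\ell^Ce^{\Lambda-(s+1)t_j}\min\big(1,(e^{t_j}/k)^r\big).$$
Summing over $k$ gives
$$\|g_j\|_{(s)}\le\ell^Ce^\Lambda\le\eta\sqrt n.\tag{7}$$

*Localization.* We have $1-x\le2e^{-t}$. By (5) and (6),
$$\|(1-x)g_j\|_\mu^2\le\ell^Ce^{dt_j/2}\sum_{k\in\mathbb Z}e^{-dk/2-2k-(k-t_j)^2/2}\le\ell^Ce^{-2t_j}\le\eta.\tag{8}$$

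*Linear independence.* Let $g=\sum c_jg_j$, and choose $k$ with $|c_k|$ maximal. As a function of $t$, the quantity $e^{-dt_k/4}g$ has modulus $|c_k|$ at $t_k$. By (6), its derivative is at most $\ell^C|c_k|$ when $|t-t_k|\le1$. Hence $|g|\ge e^{dt_k/4}|c_k|/2$ on an interval $|t-t_k|\le\ell^{-C}$.

Writing $x=\cos\omega$, we have $e^t=\cot^2(\omega/2)$. In the variable $\omega$, the interval therefore contains a neighborhood of radius $\ell^{-C'}e^{-t_k/2}$ of a point $\omega_*\asymp e^{-t_k/2}$. By Lemma 6, its $\mu$-measure is at least $\ell^{-C''}e^{-dt_k/2}$. Thus, for a new constant $C$,
$$\Big\|\sum c_jg_j\Big\|_\mu\ge\ell^{-C}\max_j|c_j|.\tag{9}$$

Replace each $g_j$ by a Taylor section within $1/n$ of it in $\|\cdot\|_{(s)}$. The bounds (7)–(9) are preserved, and they show that any orthonormal basis of the span has the required properties for $\sigma=1$.

In the bipartite case, add the reflected polynomials $\psi_j(-x)$. Inner products between the two families are at most $\eta$ in modulus, because
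$$2\langle h,h'\rangle_\mu=\langle(1-x)h,h'\rangle_\mu+\langle h,(1+x)h'\rangle_\mu.$$
The Gram matrix of the union is thus within $\eta$ of the identity. Multiplying by its inverse square root gives an orthonormal family with the same bounds. ∎

### 4.3. Proof of Lemma 3

*Polynomial approximation.* We use the identity $\cos^k\omega=\mathbb E\cos(\Sigma_k\omega)$, where $\Sigma_k$ is the simple random walk on $\mathbb Z$ (see [2]). Discarding the event $|\Sigma_k|>p$ gives a polynomial $q_k$ of degree at most $p$, with $|x^k-q_k|\le2e^{-p^2/2k}$ on $[-1,1]$. Set $h^\circ=\sum_{k\le p^2/\ell^2}h_kq_k$. By (1),
$$\begin{aligned}\|h-h^\circ\|_\infty&\le\big((\ell/p)^{2s}+2e^{-\ell^2/2}\big)\|h\|_{(s)}\le\eta\|h\|_{(s)},\\ \|h-h^\circ\|_\mu&\le\big(C(\ell/p)^{2s+d/2}+2e^{-\ell^2/2}\big)\|h\|_{(s)}\le\eta n^{-1/2}\|h\|_{(s)}.\end{aligned}\tag{10}$$

*A Blaschke product.* Now let $\Lambda=\ell/2+\sqrt\ell$ and
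$$\rho(t)=\tfrac2{\pi^2}(\Lambda-\beta|t|)_+.$$
If $\mathbf G$ is not bipartite, set $\rho=0$ on $t<-\sqrt\ell$. In both cases $\int\rho\sim\sharp\mathcal S\cdot D$.

Let $t_j$ be the first point at which $\int_{-\infty}^t\rho$ reaches the integer $j\ge1$. Every interval $I$ then contains at least $\int_I\rho-1$ of these points. Put
$$x_j=\tanh(t_j/2),\qquad b(z)=\prod_j\frac{z-x_j}{1-x_jz}.$$
For $-1<x<1$, we have $-\log|b(x)|=\sum_j\phi(t-t_j)$, where
$$\phi(y)=-\log|\tanh(y/2)|,\qquad \int_{\mathbb R}\phi=\pi^2/2.$$

Let $\phi_*=\min(\phi,2\log\ell)$. Its superlevel sets are intervals, and $\int(\phi-\phi_*)=O(\ell^{-2})$. Integrating over levels gives, for $x\in\operatorname{Sp}(A)\setminus\{\pm1\}$,
$$-\log|b(x)|\ge\int\phi_*(t-y)\rho(y)\,dy-2\log\ell\ge\Lambda-\beta|t|-C\log\ell.$$
The last step uses $\int|y|\phi(y)\,dy<\infty$. In the non-bipartite case, $t$ is bounded below on the spectrum, so the omitted part of $\rho$ contributes only $O(\ell e^{-\sqrt\ell})$. Hence
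$$|b(x)|\le\min\big(1,\ell^Ce^{-\Lambda+\beta|t|}\big).\tag{11}$$

*Interpolation.* Let $r=\lceil s\rceil$. Let $E_0$ be spanned by the polynomials of degree less than $2r$ and by the functions $(1-x^2)^rb(x)/(x-x_j)$. Then $\dim E_0\le(\sharp\mathcal S+o(1))D$.

Take $h(z)=z^k$. Let $H$ be the polynomial of degree less than $2r$ that matches the derivatives of $h$ of order less than $r$ at $\pm1$. Its coefficients are $O((1+k)^{r-1})$. On the closed disc, the corresponding Taylor remainder of $z^k$ at $1$ is at most
$$C\min\big((k|z-1|)^r,(k|z-1|)^{r-1}\big)\le C(k|z-1|)^s,$$
and likewise at $-1$. So the polynomial $F=(h-H)/(1-z^2)^r$ satisfies $|F(z)|\le C\|h\|_{(s)}|1-z^2|^{s-r}$.

By the residue theorem, there is $e\in E_0$ such that
$$h(x)-e(x)=\frac{(1-x^2)^rb(x)}{2\pi\mathrm i}\oint_{|z|=1}\frac{F(z)\,dz}{b(z)(z-x)}.$$
We have $|b|=1$ on the circle and $-1<s-r\le0$. The integral is therefore at most $C\|h\|_{(s)}(1-x^2)^{s-r}(1+|t|)$, and
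$$|h(x)-e(x)|\le C\|h\|_{(s)}(1+|t|)e^{-s|t|}|b(x)|.$$
With (5) and (11), this yields
$$\|h-e\|_\mu^2\le C\|h\|_{(s)}^2\sum_{j\ge0}(1+j)^2\min\big(e^{-2\beta j},\ell^Ce^{-2\Lambda}\big)\le\frac\eta n\|h\|_{(s)}^2.$$

Let $E$ be the orthogonal projection of $E_0$, in $L^2(\mu)$, onto the polynomials of degree at most $p$. The last display and (10) give the first inequality of the lemma for monomials, and hence for all $h$ by linearity.

Since $V(p)\le\eta n$, the third inequality follows from (4). For the second, apply (4) to $h^\circ-\Pi h$ and use (10). ∎

### 4.4. Three auxiliary estimates

By (A3), $\sharp(G_N\setminus W)=o(n)$. Hence both $W$ and $O_N$ have $(1+o(1))n$ vertices and $o(n)$ boundary edges. We also use that $\mathcal F$ is bounded in $\|\cdot\|_{(s)}$, hence equicontinuous.

**Lemma 7.** *Let $U$ be $W$ or $O_N$, and let $\phi=f^{\pm1/2}$. Uniformly in $f\in\mathcal F$ and in bounded $h$,*
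$$\|\phi(A)P_Uh(A)\|_{HS}^2=(1+o(1))\,n\,\|\phi h\|_\mu^2.$$

*Proof.* Given $\varepsilon>0$, choose a polynomial $q$ with $\|\phi-q\|_\infty\le\varepsilon$. By compactness, $q$ can be taken from a finite set independent of $f$. Let $\partial$ be the set of vertices within distance $\deg q$ of a boundary edge of $U$. Then $\sharp\partial=o(n)$ and $[q(A),P_U]=[q(A),P_U]P_\partial$. By (3),
$$\|\phi(A)P_Uh(A)-P_U(\phi h)(A)\|_{HS}\le2\big(\varepsilon\sqrt{\sharp U}+\|q\|_\infty\sqrt{\sharp\partial}\big)\|h\|_\mu.$$
Since $\phi$ is bounded below, the claim follows from (3). ∎

**Lemma 8.** *Let $\sigma\in\mathcal S$, $\|h\|_\mu=1$ and $\|(x-\sigma)h\|_\mu\le\eta$. For fixed real $\alpha$, uniformly in $f\in\mathcal F$ and in bounded $u$ supported on $B$,*
$$\|(f^\alpha-f(\sigma)^\alpha)h\|_\mu=o(1),\qquad \|h(A)u\|^2=\langle\chi_\sigma,u\rangle^2+o(1),\qquad \|P_Bh(A)u\|=o(1).$$

*Proof.* The first claim follows from equicontinuity and Chebyshev's inequality. For the second, sum over the neighbors $i'$ of a vertex $i$:
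$$\sum_{i'}\|h(A)(\delta_i-\sigma\delta_{i'})\|^2=2d_{\max}\int(1-\sigma x)h^2d\mu\le\eta.$$
Following paths from $o$ to $B$, we get $\|h(A)u-\langle\chi_\sigma,u\rangle h(A)\delta_o\|\le\eta$.

Finally, for every $\varepsilon>0$,
$$|h(A)_{ii'}|\le\int|h|\,d\mu\le\mu(|x-\sigma|\le\varepsilon)^{1/2}+\eta/\varepsilon,$$
and $\mu(\{\sigma\})=0$. ∎

We will use the following consequence. Let $(e_k)$ be a finite orthonormal family in which $e_j$ satisfies the hypotheses of Lemma 8, and let $T=(\int e_ke_{k'}f^\alpha d\mu)_{k,k'}$. By Bessel's inequality, the $j$-th row of $T$ is within $o(1)$, in Euclidean norm, of $f(\sigma)^\alpha$ times the $j$-th unit vector. For any matrix $\Gamma$ with $\|\Gamma\|\le C$, it follows that
$$(T\Gamma)_{jj}=f(\sigma)^\alpha\Gamma_{jj}+o(1).\tag{12}$$

The last estimate handles the dependence created by using the same sample twice.

**Lemma 9.** *Let $\zeta$ be a standard Gaussian vector. Put $Q_j=\zeta^TS_j\zeta-\operatorname{Tr}S_j$, with $S_j$ symmetric, and $\xi_j=b_j^T\zeta$. Then*
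$$\Big|\mathbb E\Big(\sum_jQ_j\xi_j\Big)^2-\operatorname{Tr}\big(\operatorname{Cov}(Q)\operatorname{Cov}(\xi)\big)\Big|\le8\Big(\sum_j\|S_j\|\,\|b_j\|\Big)^2.$$

*Proof.* Wick's formula gives
$$\mathbb E[Q_jQ_k\xi_j\xi_k]=\mathbb E[Q_jQ_k]\,\mathbb E[\xi_j\xi_k]+4b_j^T(S_jS_k+S_kS_j)b_k.$$
Sum over $j$ and $k$. ∎

### 4.5. Proof of Lemma 4

Let $R=\mathcal K_{O_N}(f)^{-1}$, extended by zero. The operator $f(A)^{1/2}Rf(A)^{1/2}$ is an orthogonal projection, so $0\le R\le f(A)^{-1}$. The oracle residuals are $Z_B-\tilde Z_B=\langle v,X\rangle$ and $Z_B-\bar Z_B=\langle v_N,X\rangle$, where
$$v=f(A)^{-1}u_f,\qquad v_N=v_N(f)=a-Rf(A)a.$$
For the first formula, note that $P_Bv=a$ and $P_Of(A)v=0$.

By Lemma 3, $\Pi f$ takes values in $[m/2,2M]$ on the spectrum. Hence the polynomial
$$g=\frac1{2M}\sum_{0\le k\le\ell^2}\Big(1-\frac{\Pi f}{2M}\Big)^k$$
satisfies $\|g-1/f\|_\mu\le\eta n^{-1/2}$. Its degree is at most $p\ell^2$, so by (A3) the vector $g(A)u_f$ is supported in $G_N$. Then (3) gives $\|P_{G\setminus G_N}v\|\le\eta n^{-1/2}$.

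Since $\bar Z_B$ is the orthogonal projection of $\tilde Z_B$ onto the span of $X_{O_N}$,
$$m\|v_N-v\|^2\le\mathbb E_f(\bar Z_B-\tilde Z_B)^2\le M\|P_{G\setminus G_N}v\|^2\le\eta/n.\qquad∎$$

We record two formulas for later use. For bounded $h$, the last display gives
$$\|h(A)v_N-(h/f)(A)u_f\|\le\eta n^{-1/2}\|h\|_\infty.\tag{13}$$
If $\|h\|_\infty<m$, subtracting the normal equations for $f$ and $f+h$ gives
$$v_N(f+h)=\big(I+Rh(A)\big)^{-1}v_N(f).\tag{14}$$

### 4.6. Proof of Lemma 5

*Choice of basis.* By Lemmas 1 and 3, $\|\psi_j-\Pi\psi_j\|_\mu\le\eta$. Orthonormalize the $\Pi\psi_j$ to obtain $e_j$, $j\in J$, with $\|e_j-\psi_j\|_\mu\le\eta$. These satisfy the hypotheses of Lemma 8. By the dimension bound in Lemma 3, only $o(D)$ further vectors are needed to complete the basis of $E$.

*The coefficients.* By transitivity, $\mathbb E\hat\theta_j=\int e_jf\,d\mu$. Put $Q_j=\hat\theta_j-\mathbb E\hat\theta_j$. For $h=\sum c_je_j$, the variance formula for Gaussian quadratic forms and Lemma 7 give
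$$\operatorname{Var}\Big(\sum c_jQ_j\Big)\le\frac2{\nu(\sharp W)^2}\big\|f^{1/2}(A)P_W(hf^{1/2})(A)\big\|_{HS}^2=\frac{2+o(1)}{\nu n}\|fh\|_\mu^2.$$
Thus
$$\operatorname{Cov}(Q)\le\frac{2+o(1)}{\nu n}\,T,\qquad T=\Big(\int e_je_kf^2d\mu\Big)_{j,k}.\tag{15}$$
Let $\Omega=\{\max_j|Q_j|\le\ell^2n^{-1/2}\}$. A centered Gaussian quadratic form has exponential tails on the scale of its standard deviation [11, Theorem 6.7]. Hence $\mathbb P(\Omega^c)\le Ce^{-c\ell^2}$.

*Linearization.* Introduce an extra index by $Q_0=n^{-1/2}$ and $e_0=\sqrt n(\Pi f-f)$. Before truncation, $\hat f_N-f=\sum_{j\ge0}Q_je_j$. By Lemma 3, (3) and (13),
$$\|e_j\|_\infty\le\eta\sqrt n,\qquad \|e_j(A)v_N\|\le C\quad(j\ge0),\qquad \|e_0(A)v_N\|\le\eta.$$
On $\Omega$ we therefore have $\|\hat f_N-f\|_\infty\le\eta$, and no truncation occurs. By (14), on this event,
$$\hat Z_B-\bar Z_B=\sum_{r\ge1}(-1)^{r-1}\sum_{j_1,\dots,j_r\geq0}Q_{j_1}\cdots Q_{j_r}\,\big\langle Re_{j_1}(A)\cdots Re_{j_r}(A)v_N,X\big\rangle.$$
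Each bracket is a centered Gaussian variable with standard deviation at most $C^r(\eta\sqrt n)^{r-1}$. There are at most $(C\ell^2)^r$ brackets of order $r$. By Minkowski's inequality, the terms with $r\ge2$ contribute at most
$$n^{-1/2}\sum_{r\ge2}(C\ell^4)^r\eta^{r-1}\le\eta n^{-1/2}$$
to the $L^2$ norm on $\Omega$. The same bound holds for the term with $r=1$ and $j_1=0$.

Put $\xi_j=\langle Re_j(A)v_N,X\rangle$. Thanks to the truncation, $\hat Z_B$ has $L^4$ norm at most $n^C$, and so do $\bar Z_B$ and $\sum Q_j\xi_j$. The event $\Omega^c$ is thus negligible, and
$$\Big\|\hat Z_B-\bar Z_B-\sum_{j\ge1}Q_j\xi_j\Big\|_{L^2}\le\eta n^{-1/2}.\tag{16}$$

*The linear term.* Write the data as a linear image of a standard Gaussian vector. The matrix of $Q_j$ has norm at most $M\|e_j\|_\infty/\sharp W\le\eta n^{-1/2}$, and $\operatorname{Var}\xi_j\le C$. Lemma 9 gives
$$\mathbb E\Big(\sum_{j\geq1}Q_j\xi_j\Big)^2\le\operatorname{Tr}\big(\operatorname{Cov}(Q)\operatorname{Cov}(\xi)\big)+\eta/n.$$
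From $Rf(A)R=R\le f(A)^{-1}$ and (13),
$$\operatorname{Cov}(\xi)\le\Gamma+\eta I,\qquad \Gamma_{jk}=\langle u_f,(e_je_kf^{-3})(A)u_f\rangle.$$
Both $T$ and $\Gamma$ have bounded norm. For $j\in J_\sigma$, Lemma 8 and (12) yield
$$(T\Gamma)_{jj}=f(\sigma)^2f(\sigma)^{-3}\langle\chi_\sigma,u_f\rangle^2+o(1).$$
The remaining $o(D)$ diagonal entries are bounded. Hence $\operatorname{Tr}(T\Gamma)=D(\Psi_a(f)+o(1))$, and the lemma follows from (15) and (16). ∎

### 4.7. Proof of Lemma 2

We may assume that $\Psi_a(f_*)>0$ and that the Bayes risk is finite. Write $u=u_{f_*}$ and $\Psi_\sigma=\langle\chi_\sigma,u\rangle^2/f_*(\sigma)$. All estimates below are uniform in $\theta$. Define
$$w_j=P_{O_N}\psi_j(A)u,\qquad Y_j=\langle w_j,X\rangle.$$
These statistics do not depend on $\theta$.

Let $\varpi$ be the joint density of $\theta$ and the data, and let $\partial_j=\partial/\partial\theta_j$. The prior density vanishes at $\pm\tau$. Integration by parts in $\theta_j$, with the data fixed, gives
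$$\mathbb E\big[(\hat Z_B-\bar Z_B)\,Y_j\,\partial_j\log\varpi\big]=\mathbb E\big[Y_j\,\partial_j\bar Z_B\big].$$
Summing over $j$ and applying the Cauchy–Schwarz inequality, we obtain
$$\mathbb E(\hat Z_B-\bar Z_B)^2\ge\frac{\big(\sum_j\mathbb E[Y_j\,\partial_j\bar Z_B]\big)^2}{\mathbb E\big(\sum_jY_j\,\partial_j\log\varpi\big)^2}.\tag{17}$$

*The numerator.* We have $\|\psi_j-\Pi\psi_j\|_\mu\le\eta$, and $(\Pi\psi_j)(A)u$ is supported in $G_N$. With Lemma 8, this gives $\|w_j-\psi_j(A)u\|=o(1)$.

Let $R$ and $v_N$ now correspond to $f_\theta$. By (14), $\partial_j\bar Z_B=\langle R\psi_j(A)v_N,X\rangle$. Also $P_{O_N}f_\theta(A)R=P_{O_N}$ and $\|u_{f_\theta}-u\|\le\eta$. For $j\in J_\sigma$, formula (13) and Lemma 8 then give
$$\mathbb E[Y_j\,\partial_j\bar Z_B\mid\theta]=\langle w_j,\psi_j(A)v_N\rangle=\Psi_\sigma+o(1).$$
The numerator of (17) is thus $D^2(\Psi_a(f_*)+o(1))^2$.

*The denominator.* Let $\Gamma=\operatorname{Cov}(Y\mid\theta)$. By (3) and Lemma 8,
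$$\|\Gamma\|\le C,\qquad \Gamma_{jj}=f_*(\sigma)^2\Psi_\sigma+o(1)\quad(j\in J_\sigma).$$
Split $\partial_j\log\varpi$ into the score of the prior and the score $Q_j$ of the likelihood. Each prior score has second moment $\pi^2/\tau^2$. The prior part of the sum in (17) therefore has second moment at most $C\,\sharp J/\tau^2=o(nD)$.

Given $\theta$, the variable $Q_j$ is a centered quadratic form in the standardized data. Its matrix has norm at most $\|\psi_j\|_\infty/(2m)\le\eta\sqrt n$. For $h=\sum c_j\psi_j$,
$$\operatorname{Var}\Big(\sum c_jQ_j\Bigm|\theta\Big)=\frac\nu2\operatorname{Tr}\big(Rh(A)Rh(A)\big).$$
Use $R\le f_\theta(A)^{-1}$ for one factor and $R\le P_{O_N}f_\theta(A)^{-1}P_{O_N}$ for the other. By Lemma 7, the trace is at most
$$\big\|f_\theta^{-1/2}(A)P_{O_N}(hf_\theta^{-1/2})(A)\big\|_{HS}^2=(1+o(1))\,n\,\|h/f_\theta\|_\mu^2.$$
Let $T=(\int\psi_j\psi_kf_\theta^{-2}d\mu)_{j,k}$. Lemma 9 and (12) give
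$$\mathbb E\Big[\Big(\sum_jQ_jY_j\Big)^2\Bigm|\theta\Big]\le(1+o(1))\frac{\nu n}2\operatorname{Tr}(T\Gamma)+\eta n=\frac{\nu nD}2\big(\Psi_a(f_*)+o(1)\big).$$
By Minkowski's inequality, the denominator of (17) obeys the same bound. This proves the lemma. ∎

### 4.8. Proof of Proposition 1

Let $k=\lceil n^{2/(4s+d)}\rceil$ and $h=\varepsilon k^{-s}x^k$. For a small fixed $\varepsilon$, both $(m+M)/2$ and $(m+M)/2+h$ belong to $\mathcal F$. Their uniform distance is $\varepsilon k^{-s}$. By (1) and (3), the Kullback–Leibler divergence between the two laws of the data is at most
$$C\nu\|P_{O_N}h(A)\|_{HS}^2\le C\nu\varepsilon^2nk^{-2s-d/2}\le C\nu\varepsilon^2.$$
For $\varepsilon$ small, their total variation distance is at most $1/2$. Le Cam's two-point inequality gives the result. ∎
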